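# Exact Distributed Dynamic Programming with a Unique Stable Equilibrium: The Optimal Order of the Message Dimension for Anonymous, Diffusively Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many real variables networked agents must transmit if a continuous-time distributed dynamic programming (DP) algorithm is to evaluate a policy exactly at a unique stable equilibrium. Lee, Lim, and Kim sought such an equilibrium in order to apply the Borkar–Meyn theorem. We consider anonymous agents with time-invariant, locally Lipschitz dynamics and diffusive coupling, on fixed connected undirected graphs with at most $N$ nodes and diameter at most $\Delta$. Both bounds are known to the agents. With $q$ features, the optimal message dimension is $\Theta(q\min\{\Delta,\log N\})$. We first prove the lower bound, together with a quantitative version for inexact algorithms with bounded sensitivity to disturbances. We then construct a nonsmooth, globally exponentially stable DP that attains the bound up to a constant factor.

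## I. Introduction

In a networked multi-agent Markov decision process (MAMDP), each agent knows only its own reward and communicates with its neighbors in a graph. A basic cooperative task is to evaluate a policy for the average of the rewards.

Lee, Lim, and Kim [1] proposed two continuous-time DP algorithms for this task. Their version 1 adapts the dynamics of Wang and Elia [2] and transmits two parameter vectors. They observed that its equilibrium is not unique, which prevents a direct use of the Borkar–Meyn theorem [3]. Their version 2, offered as a possible remedy, separates local value estimation from parameter mixing and transmits three vectors. However, it also has a continuum of equilibria, because a common constant can be added to its last variable.

In this paper, we ask what uniqueness costs. We keep two features of [1]: all agents run the same dynamics, and a link has no effect when its endpoints send equal messages. We allow nonlinear, locally Lipschitz dynamics, any finite internal memory, and knowledge of bounds $N$ and $\Delta$ on the size and diameter of the graph. For this class, with $q$ features, the contributions are as follows.

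1. An exact, unique, and stable equilibrium for all rewards requires messages of dimension at least $q\min\{\lceil\Delta/2\rceil,\lfloor\log_2N\rfloor\}$.
2. Below this threshold, with messages of dimension $m\ge q$, normalized Lipschitz constants, and sensitivity $\Gamma$ to constant disturbances, the best error is $\Gamma^{-\Theta(m/q)}$ as $\Gamma\to\infty$.
3. Dimension at most $q\min\{\Delta,9\log_2N+13\}$ suffices, with global exponential stability. The Borkar–Meyn theorem then applies directly.

The main technical step is the logarithmic upper bound on arbitrary connected undirected graphs. Its gains depend on $N$, and we do not claim a competitive convergence rate.

Uniqueness is not needed for every convergence proof. Lim and Lee [4] analyzed a stochastic form of version 1 by projecting out the null space of the Laplacian. Bin et al. [5] proved input-to-state stability of the Wang–Elia algorithm relative to a set of equilibria. Trade-offs between transmitted variables, initialization, and bounded states are known for Laplacian-based methods [6], [7].

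The closest published construction that we know is the exact dynamic max-consensus protocol of Deplano et al. [8], whose dimension is proportional to the diameter. We use it when $\Delta$ is small. Subtracting a reference value to remove an additive constant comes from relative value iteration [9], and our routing step resembles the cut-matching game [10]. The lower bound draws on symmetry arguments for anonymous networks [11], [12] and gluing arguments for local proofs [13]. Counting real message coordinates goes back at least to Abelson [14].

## II. Preliminaries

### A. Notation and terminology

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $t_+:=\max\{t,0\}$. For a vector $f$ and an index set $U$, let
$$\operatorname{osc}f:=\max f-\min f,\qquad f(U):=\sum_{i\in U}f_i .$$
Products, quotients, and inequalities between vectors are entrywise. The upper right Dini derivative is $d^+/dt$.

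### B. Graph theory

For integers $N\ge2$ and $\Delta\ge1$, let $\mathbb G(N,\Delta)$ be the class of connected undirected graphs with $1\le n\le N$ nodes and diameter at most $\Delta$. The node set is $\mathcal V$, the neighbor set of $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. Every nonzero eigenvalue of the Laplacian $L$ is at least $4/(n\cdot\text{diameter})$ [15], and hence at least $N^{-2}$.

### C. Markov decision process

Fix a finite Markov decision process, a discount factor $\gamma\in(0,1)$, and a policy $\pi$ with transition matrix $P^\pi$ and positive stationary distribution $d$. Let $D=\operatorname{diag}(d)$, and let $\Phi$ be a feature matrix with $q$ independent columns and rows $\phi(s)^T$. Then
$$A:=\Phi^TD(\gamma P^\pi-I)\Phi$$
is Hurwitz [16]. For an expected reward vector $R^\pi$, the projected Bellman equation has the solution $-A^{-1}\Phi^TDR^\pi$.

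## III. Multi-agent MDP

Agent $i$ knows its expected reward $R_i^\pi$. The local solutions and the desired global solution are
$$\ell_i:=-A^{-1}\Phi^TDR_i^\pi,\qquad \theta_c:=\frac1n\sum_{i=1}^n\ell_i .$$
We regard $\ell_i$, which ranges over all of $\mathbb R^q$, as the input of agent $i$. This loses nothing in the lower bounds, because rewards can be restricted to the range of $\Phi$, where $\ell_i$ determines $R_i^\pi$.

Each agent has a finite-dimensional state $x^i$, broadcasts a message $\mu(x^i)\in\mathbb R^m$, and holds an estimate $h(x^i)\in\mathbb R^q$. The dynamics are
$$\dot x^i=F\big(x^i,\ell_i,\{\mu(x^j):j\in\mathcal N_i\}\big),\tag{1}$$
where the last argument is a multiset. The maps $F,\mu,h$ are common to all agents and may depend on $N$, $\Delta$, and the shared model. The stacked system is $\dot{\bar x}=\bar F(\bar x)$.

**Assumption 1.** The maps $\mu$ and $h$ are continuous, and $F$ is locally Lipschitz for each number of neighbors. The coupling is *diffusive*: deleting a received message equal to $\mu(x^i)$ does not change $F$.

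Both algorithms of [1] satisfy Assumption 1.

**Problem 1 (Value evaluation with a unique equilibrium).** Find an algorithm satisfying Assumption 1 such that, for every graph in $\mathbb G(N,\Delta)$ and all inputs, (1) has exactly one equilibrium, this equilibrium is locally asymptotically stable, and every estimate there equals $\theta_c$.

Let $m^*(N,\Delta)$ be the least $m$ for which Problem 1 is solvable.

## IV. Continuous-time distributed dynamic programming with a unique equilibrium

### A. Lower bounds

Define $k_*:=\min\{\lceil\Delta/2\rceil,\lfloor\log_2N\rfloor\}$.

**Proposition 1 (Message dimension).** Every solution of Problem 1 has $m\ge qk_*$. If the estimate is a function of the message, then $m\ge q(k_*+1)$.

The proof is in Appendix A. This result alone leaves open the possibility that shorter messages cause only a negligible error. To measure the error, we use the condition
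$$\|\bar x-\bar x^*\|\le\Gamma\|\bar F(\bar x)\|\quad\text{for all }\bar x,\tag{2}$$
where $\bar x^*$ is an equilibrium. It says that a constant disturbance of size $t$ can create equilibria only within distance $\Gamma t$ of $\bar x^*$.

**Proposition 2 (Error below the threshold).** Let Assumption 1 hold. Suppose that $\mu$ and $h$ are $1$-Lipschitz, and that $F$ is $1$-Lipschitz in $\ell_i$ and in each single received message. Suppose that, for every graph in $\mathbb G(N,\Delta)$ and all inputs, an equilibrium satisfies (2) with $\Gamma\ge1$, and its estimates are within $E\max_i\|\ell_i\|$ of $\theta_c$. If $p:=\lfloor m/q\rfloor<k_*$, then
$$E\ge\frac{1}{(p+2)(6\Gamma^2)^{p+1}} .$$
Conversely, if $1\le p\le\Gamma$, a linear algorithm satisfies these hypotheses with $E\le\sqrt N\,(pN^2/\Gamma)^p$.

The proof is in Appendix B. Below the threshold, nonlinearity can therefore improve the exponent of $\Gamma$ by at most a constant factor.

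### B. Distributed dynamic programming by flooding

As in version 2 of [1], we separate value estimation from mixing. Agent $i$ runs the local equation
$$\dot v^i=Av^i+\Phi^TDR_i^\pi,\tag{3}$$
so that $v^i\to\ell_i$. Each of the $q$ coordinates is mixed separately. For one coordinate, let $v,w,\theta\in\mathbb R^n$ collect the agents' values, and set
$$\dot w=\varepsilon(v-\theta-Lw).\tag{4}$$
The estimate $\theta$ is the last state of a cascade driven by $w$. We design the cascade so that its unique equilibrium for constant $w$ has $\theta=(\max w)\mathbf 1$. This feedback fixes the additive constant in $w$.

The *flooding cascade*, a continuous-time form of [8], is
$$z^0=w,\qquad \dot z_i^k=\max_{j\in\bar{\mathcal N}_i}z_j^{k-1}-z_i^k\quad(1\le k\le\Delta),\qquad\theta=z^\Delta .$$
Only $z^0,\dots,z^{\Delta-1}$ are transmitted, so $m=q\Delta$.

### C. Distributed dynamic programming by transport

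To use fewer variables, a single variable must carry the maximum over many edges without loss. These edges must not form a cycle, since a false maximum could sustain itself there. We select them by an acyclic flow that depends continuously on the data.

Set
$$\eta=\frac1{100N^3},\qquad\kappa=10^5N^8,\qquad K=\lceil\log_3(2N^2)\rceil,\qquad\tau_k=1-\frac{k}{2K}.$$
We use three types of blocks. Each has an input $g\in\mathbb R^n$ and one transmitted scalar state per agent:
$$
\begin{aligned}
\mathsf M(g):\quad&\dot z_i=g_i-z_i+(1-\eta)\max_{j\in\bar{\mathcal N}_i}(z_j-g_i)_+,\\
\mathsf G(g):\quad&\dot z=\eta(g-z)-Lz,\\
\mathsf H(g,C):\quad&\dot z_i=g_i-z_i+\max_{j\in\bar{\mathcal N}_i}\min\{(z_j-g_i)_+,(C_{ji})_+\}.
\end{aligned}
$$
The block $\mathsf M$ approximates the maximum, and $\mathsf G$ approximates the average. The block $\mathsf H$ passes larger values from $j$ to $i$ through a gate of capacity $C_{ji}$. We also use
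$$\chi(\delta,\rho,t):=\frac{\delta t}{\max\{|\delta|,|\rho|,|t|/2\}},$$
with the convention $0/0=0$.

In Algorithm 1, each occurrence of a block denotes the current state of a separate copy of that block. All copies run simultaneously.

> **Algorithm 1: Transport cascade.** Set $f^0=w$. For $k=1,\dots,K$, with $f=f^{k-1}$:
>
> 1. $a=\mathsf M(f)-f$, $\ b=\mathsf M(-f)+f$, $\ \rho^k=a+b$.
> 2. If $k=1$, set $\sigma^1=b$ and $\delta^1=a$. Otherwise, set $\sigma^k=\chi(\delta^{k-1},\rho^{k-1},b)$ and $\delta^k=\chi(\delta^{k-1},\rho^{k-1},a)$.
> 3. $\alpha=\mathsf G(\sigma^k)$, $\ \beta=\mathsf G(\delta^k)$.
> 4. $g=\mathsf H(f,C)$, where $C_{ij}=\kappa\,\dfrac{\alpha_i\beta_j-\alpha_j\beta_i}{|\alpha_i|+|\alpha_j|+|\beta_i|+|\beta_j|}$.
> 5. $\psi=\mathsf M\big((\delta^k-\tau_k\rho^k)_+\big)$.
> 6. $f^k=\mathsf H(g,C')$, where $C'_{ij}=\kappa(\psi_i-\psi_j)$.
>
> The estimate is $\theta=f^K$.

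There are seven blocks per stage. Counting $w$, the message dimension is $q(7K+1)\le q(9\log_2N+13)$.

Informally, each stage splits weights on the agents into a supply $\sigma^k$ at high values and a demand $\delta^k$ at low values. Maxima travel along a flow from supply to demand, and the demand gives the new weights. Suppose that the supply is a fraction $\lambda$ of the total. The share of weight on maximizers then grows by roughly $1/\lambda$ or more, while the total weight is multiplied by roughly $1-\lambda$. Their ratio gains about $1/(\lambda(1-\lambda))\ge4$. Steps 5 and 6 keep the total weight at least $1/2$, so this can happen only $O(\log N)$ times.

**Proposition 3 (Equilibrium point).** On every graph in $\mathbb G(N,\Delta)$ and for every constant $w$, each of the two cascades has a unique equilibrium $z^*(w)$. At this equilibrium, $\theta=(\max w)\mathbf 1$.

The proof is in Appendix C. We next close the loop.

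**Proposition 4 (Global exponential stability).** There is $\varepsilon=\varepsilon(N,\Delta)>0$ such that (3) and (4), with either cascade, solve Problem 1 with a globally Lipschitz vector field. If a continuous disturbance $\omega_t$ is added to this field, then
$$\|\bar x_t-\bar x^*\|\le C_0e^{-\nu t}\|\bar x_0-\bar x^*\|+C_0\sup_{s\le t}\|\omega_s\|,$$
where $C_0,\nu>0$ depend only on $N$, $\Delta$, and $A$.

The proof is in Appendix D. Taking a constant disturbance shows that (2) holds with a finite $\Gamma$. Propositions 1 and 4 give the main result.

**Corollary 1 (Optimal dimension).**
$$q\min\{\lceil\Delta/2\rceil,\lfloor\log_2N\rfloor\}\le m^*(N,\Delta)\le q\min\{\Delta,\,9\log_2N+13\}.$$

The construction also permits the argument envisaged in [1].

**Corollary 2 (Temporal difference learning).** Apply Euler steps to the system of Proposition 4, with step sizes $\nu_k\in(0,1]$ satisfying $\sum_k\nu_k=\infty$ and $\sum_k\nu_k^2<\infty$. Replace the right side of (3) by
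$$\phi(s)\big(r_i(s,a,s')+\gamma\phi(s')^Tv^i-\phi(s)^Tv^i\big),$$
where $r_i$ is the local reward and the transitions are drawn independently over time, with $s\sim d$ and policy $\pi$. Then every estimate converges almost surely to $\theta_c$.

*Proof.* The sampling error is a martingale difference with conditional second moment $O(1+\|\bar x\|^2)$. For such noise and step sizes, Theorems 2.1 and 2.2 of [3] give almost sure convergence under three conditions: $\bar F$ is globally Lipschitz, it has a unique globally asymptotically stable equilibrium, and the origin is asymptotically stable for $\lim_{c\to\infty}\bar F(c\bar x)/c$. Our field is a constant plus a positively homogeneous field, so this limit is the field with zero rewards. Proposition 4 verifies all three conditions. ∎

**Example 1.** Version 1 of [1] transmits its estimate and one further $q$-vector. By the proof of Proposition 1, every algorithm that does so under Assumption 1 loses exactness, uniqueness, or stability on a path with at most four agents. With two further vectors, as in version 2, failure occurs on a tree with at most eight agents.

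On complete graphs, Corollary 1 gives $m^*(N,1)=q$. For all connected graphs with at most $10^6$ agents, we have $K=26$, so $19q\le m^*\le183q$. Flooding would use $999{,}999q$ variables.

## V. Conclusion

For anonymous, diffusively coupled agents with locally Lipschitz dynamics, exact policy evaluation at a unique stable equilibrium has optimal message dimension $\Theta(q\min\{\Delta,\log N\})$. Within this class, no fixed number of additional transmitted vectors can give the algorithms of [1] such an equilibrium on all networks, but logarithmically many suffice when a size bound is known. The leading constant, the best convergence rate at this dimension, and the extension to directed graphs are not settled here.

## Appendix

### A. Proof of Proposition 1

*Continuity.* An asymptotically stable equilibrium of a locally Lipschitz field has topological index $\pm1$ [17, §52]. The degree on a small ball around it is unchanged by sufficiently small changes of the inputs, so the ball still contains an equilibrium. By uniqueness, the equilibrium depends continuously on the inputs.

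*Trees and inputs.* Let $T_0$ be a single root. Form $T_k$ by joining the roots of two copies of $T_{k-1}$, and keep the first root as the root of $T_k$. For $k\ge1$, this tree has $2^k$ nodes, depth $k$, and diameter $2k-1$. Thus $T_0,\dots,T_{k_*}$ belong to $\mathbb G(N,\Delta)$.

For $t_0,\dots,t_k\in\mathbb R^q$, define inputs on these trees by
$$\ell^{(0)}=t_0,\qquad \ell^{(j)}=\big(\ell^{(j-1)},-\ell^{(j-1)}\big)+\mathbf 1\otimes t_j .\tag{5}$$
The vector $\ell^{(j)}$ is linear in $t$, and its average is $t_j$. Let $O_j(\ell)\in\mathbb R^{m+q}$ consist of the message and estimate of the root of $T_j$ at the equilibrium for input $\ell$. We claim that, for $k\le k_*$,
$$O_k(\ell^{(k)})=O_k(-\ell^{(k)})\quad\Longrightarrow\quad t_0=\dots=t_k=0.\tag{6}$$

Equality of the estimates gives $t_k=-t_k$, so $t_k=0$. This settles $k=0$.

For $k\ge1$, swapping the two halves of $T_k$ now turns $\ell^{(k)}$ into $-\ell^{(k)}$. By uniqueness, the first root under $-\ell^{(k)}$ has the same equilibrium state as the second root under $\ell^{(k)}$. Hence the two roots have equal messages and estimates under $\ell^{(k)}$.

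By Assumption 1, deleting the edge between the roots leaves both halves at equilibrium. Uniqueness on $T_{k-1}$ gives $O_{k-1}(\ell^{(k-1)})=O_{k-1}(-\ell^{(k-1)})$. Induction proves (6).

*Dimension count.* The Borsuk–Ulam theorem [18] states that a continuous map from the unit sphere of $\mathbb R^r$ to a Euclidean space of dimension less than $r$ identifies two antipodal points. By (6), the map $t\mapsto O_{k_*}(\ell^{(k_*)})$ identifies no such pair. Therefore $m+q\ge q(k_*+1)$.

If the message determines the estimate, the same argument applies to the message alone and gives $m\ge q(k_*+1)$. ∎

### B. Proof of Proposition 2

By (2), the equilibrium is unique and $\Gamma$-Lipschitz in the inputs. Put $k=p+1$, use the inputs (5), and define
$$e_j:=\|O_j(\ell^{(j)})-O_j(-\ell^{(j)})\|.$$
Since $m+q<q(k+1)$, the Borsuk–Ulam theorem gives $t$ with $\max_j\|t_j\|=1$ and $e_k=0$. All inputs have norm at most $k+1$. Comparing the estimates gives
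$$2\|t_j\|\le\hat e_j:=e_j+2(k+1)E .$$

Fix $j\ge1$. Swapping the halves of $-\ell^{(j)}$ gives $\ell^{(j)}-2(\mathbf 1\otimes t_j)$. Hence, under $\ell^{(j)}$, the messages and estimates of the two roots differ by at most $e_j+2\Gamma\|t_j\|$.

Deleting the joining edge changes the field by at most the same amount. Indeed, deletion is equivalent to replacing the received message by the receiver's own. Applying (2) to each half yields
$$e_{j-1}\le(1+2\Gamma)(e_j+2\Gamma\|t_j\|).$$
Consequently,
$$\hat e_{j-1}\le(1+2\Gamma)(1+\Gamma)\hat e_j\le6\Gamma^2\hat e_j .$$
Thus $2\le\max_j\hat e_j\le(6\Gamma^2)^k\cdot2(k+1)E$, which is the lower bound.

For the converse, let $\lambda=p/\Gamma$. In each coordinate, run
$$z^0=\ell,\qquad\dot z^j=\lambda(z^{j-1}-z^j)-Lz^j\quad(1\le j\le p).$$
The message is $(z^1,\dots,z^p)$ and the estimate is $z^p$. The Lipschitz conditions hold because $\lambda\le1$.

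The matrix $\lambda(\lambda I+L)^{-1}$ is stochastic, so
$$\|z^j-z^{j*}\|\le\|z^{j-1}-z^{(j-1)*}\|+\|\dot z^j\|/\lambda .$$
Summing proves (2). This matrix also preserves averages and has Euclidean norm at most $\lambda N^2$ on $\mathbf 1^\perp$. Therefore $E\le\sqrt N(\lambda N^2)^p$. ∎

### C. Proof of Proposition 3

For flooding, the equilibrium value of $z_i^k$ is the maximum of $w$ within distance $k$ of $i$, which proves the claim. We now treat Algorithm 1. Throughout this proof, block symbols denote equilibrium values.

**Step 1: The blocks.** The field of $\mathsf M$ is $T(z)-z$, where $T$ is a $(1-\eta)$-contraction. Its unique equilibrium satisfies $z\ge g$. At a maximizer of $z$, the equation forces $z_i=g_i$, so $z\le\max g$. For adjacent nodes, $z_i\ge\eta g_i+(1-\eta)z_j$. Following a path from a maximizer of $g$, we obtain
$$g\le\mathsf M(g)\le\max g,\qquad\mathsf M(g)\ge\max g-N\eta\operatorname{osc}g .\tag{7}$$

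Next, $\mathsf G=\eta(\eta I+L)^{-1}$ is symmetric and stochastic, with positive entries. Its Euclidean norm on $\mathbf 1^\perp$ is at most $\eta N^2$. For $g\ge0$ we have $\|g\|_2\le g(\mathcal V)$, and hence
$$0.99\,g(\mathcal V)/n\le\mathsf G(g)\le1.01\,g(\mathcal V)/n .\tag{8}$$

Finally, suppose that the arcs $j\to i$ with $C_{ji}>0$ form an acyclic graph. Solving in topological order shows that $\mathsf H$ has a unique equilibrium $z$, and that
$$g\le z\le\max g,\qquad z_i\ge z_j\ \text{ whenever }j\in\mathcal N_i\text{ and }C_{ji}\ge\operatorname{osc}g .\tag{9}$$

**Step 2: Uniqueness.** We solve the blocks in order. By (7), $a,b\ge0$, so $\sigma^k,\delta^k\ge0$. Each of $\alpha,\beta$ is therefore either zero or strictly positive.

If one of them is zero, then $C=0$. Otherwise, $C_{ij}>0$ implies $\alpha_i/\beta_i>\alpha_j/\beta_j$. Likewise, $C'_{ij}>0$ implies $\psi_i>\psi_j$. All gate graphs are thus acyclic, and the cascade has a unique equilibrium. By (9),
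$$f^{k-1}\le f^k\le\max w .\tag{10}$$
It remains to show that some $f^k$ is constant.

**Step 3: The invariant.** Suppose that no $f^k$ is constant. In stage $k$, (7) gives
$$0.99\operatorname{osc}f^{k-1}\le\rho^k\le\operatorname{osc}f^{k-1}.\tag{11}$$
Moreover, $a=0$ at the maximizers of $f^{k-1}$, and $b=0$ at its minimizers.

Define weights $c^0=\mathbf 1$ and $c^k=\delta^k/\rho^k$. Let $S_k$ be the set of maximizers of $f^k$, and put
$$\Psi_k:=\frac{c^k(S_k)}{c^k(\mathcal V)^2}.$$
We prove by induction that

- (i) $0\le c^k\le1$;
- (ii) some minimizer $i$ of $f^k$ has $c^k_i\ge\tau_k$;
- (iii) $\Psi_k\ge3.5^k/N^2$.

These statements hold for $k=0$. Assume them for $k-1$, and abbreviate $c=c^{k-1}$, $S=S_{k-1}$, $\sigma=\sigma^k$, $\delta=\delta^k$, and $\rho=\rho^k$. Multiplying $w$ by a positive constant scales all signals and preserves all weights. We may therefore assume $\operatorname{osc}f^{k-1}=1$.

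For $k\ge2$, (10) and (11) give $0\le a,b\le2\rho^{k-1}$, and (i) gives $0\le\delta^{k-1}\le\rho^{k-1}$. The denominator of $\chi$ is then $\rho^{k-1}$. Thus, for every $k\ge1$,
$$\sigma=cb,\qquad\delta=ca,\qquad\sigma+\delta=c\rho .\tag{12}$$
In particular, $c^k=ca/\rho$, which proves (i).

Let $i_0$ be the minimizer supplied by (ii) for $k-1$. Since $b_{i_0}=0$, we have $c^k_{i_0}=c_{i_0}\ge\tau_{k-1}\ge1/2$.

**Step 4: Proof of (ii).** The input $y=(\delta-\tau_k\rho)_+$ of the block $\psi$ satisfies $y_{i_0}\ge0.99/(2K)$. By (7), $\psi\ge0.99\max y\ge1/(3K)$.

If $y_i=0$, then $\psi_i=(1-\eta)\max_{j\in\bar{\mathcal N}_i}\psi_j$. Some neighbor $j$ therefore satisfies
$$C'_{ji}=\kappa\eta\psi_j\ge\frac{\kappa\eta}{3K}\ge1,$$
where we used $K\le N$. Since $\operatorname{osc}g\le1$, (9) gives $f^k_i\ge f^k_j$, while $\psi_j>\psi_i$.

Choose a minimizer $i$ of $f^k$ with the largest $\psi_i$. The preceding argument forces $y_i>0$, that is, $c^k_i>\tau_k$.

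**Step 5: Proof of (iii).** Let $U$ be the set of maximizers of $g$. By (9), $S\subseteq U\subseteq S_k$.

Consider the antisymmetric flow $J_{ij}=\alpha_i\beta_j-\alpha_j\beta_i$. Since $L\alpha=\eta(\sigma-\alpha)$ and $L\beta=\eta(\delta-\beta)$,
$$\sum_{j\in\mathcal N_i}J_{ij}=\beta_i(L\alpha)_i-\alpha_i(L\beta)_i=\eta(\beta_i\sigma_i-\alpha_i\delta_i).\tag{13}$$

If $i\in U$ has a neighbor $j\notin U$, then $C_{ij}<1$ by (9). Also, $\alpha+\beta=\mathsf G(c\rho)\le1$. Hence $J_{ij}\le2/\kappa$ on each of the at most $N^2/4$ edges leaving $U$. Summing (13) over $U$ and using (8) gives
$$0.99\,\sigma(S)\delta(\mathcal V)-1.01\,\sigma(\mathcal V)\delta(U)\le\frac{N^3}{2\kappa\eta}=\frac1{2000N^2}.\tag{14}$$

By the induction hypothesis, $c(S)\ge c(\mathcal V)^2/N^2\ge1/(4N^2)$. Since $a=0$ on $S$, we have $\sigma(S)\ge0.99\,c(S)$. Moreover, $\delta(\mathcal V)\ge\delta_{i_0}\ge0.99/2$. Thus $\sigma(S)\delta(\mathcal V)\ge1/(9N^2)$, and the right side of (14) is at most $0.01\,\sigma(S)\delta(\mathcal V)$. It follows that
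$$\frac{\delta(U)}{\delta(\mathcal V)}\ge0.97\,\frac{\sigma(S)}{\sigma(\mathcal V)} .$$

By (11) and (12), $\delta\le c^k\le\delta/0.99$ and $4\sigma(\mathcal V)\delta(\mathcal V)\le c(\mathcal V)^2$. Therefore
$$\Psi_k\ge0.98\,\frac{\delta(U)}{\delta(\mathcal V)^2}\ge0.95\,\frac{\sigma(S)}{\sigma(\mathcal V)\delta(\mathcal V)}\ge3.5\,\frac{c(S)}{c(\mathcal V)^2}=3.5\,\Psi_{k-1}.$$
This proves (iii).

**Step 6: Contradiction.** By (ii), $\Psi_K\le1/c^K(\mathcal V)\le2$. By (iii), $\Psi_K>3^K/N^2\ge2$. Hence some $f^k$ is constant, and (10) gives $f^K=(\max w)\mathbf 1$. ∎

### D. Proof of Proposition 4

**Step 1: Regularity.** A quadratic form divided by a norm, extended by zero at the origin, is globally Lipschitz and positively homogeneous. This covers $\chi$ and $C_{ij}$. All other operations in the cascades are linear maps, maxima, and minima. Each cascade thus has a positively homogeneous field whose global Lipschitz constant is bounded in terms of $N$ and $\Delta$.

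A neighbor sending the same message as agent $i$ contributes nothing to a Laplacian term, has zero gate capacities, and changes no maximum over $\bar{\mathcal N}_i$. Hence Assumption 1 holds.

**Step 2: The equilibrium.** We treat one coordinate. At an equilibrium, $v=\ell$, and Proposition 3 gives $z=z^*(w)$ and $\theta=(\max w)\mathbf 1$. Summing (4) over the agents gives $\max w=\theta_c$.

The equation $Lw=\ell-\theta_c\mathbf 1$ is solvable and determines $w$ up to an additive constant. The condition $\max w=\theta_c$ fixes that constant. There is therefore exactly one equilibrium, and its estimates are exact. Let $w^*$ be its $w$-component.

**Step 3: The cascade with constant input.** Fix $w$. Consider one block, freeze all earlier blocks at equilibrium, and add a disturbance $\omega$. Its error $\tilde z$ satisfies
$$\|\tilde z_t\|\le2^N\Big(e^{-\eta t}\|\tilde z_0\|+\int_0^te^{-\eta(t-s)}\|\omega_s\|\,ds\Big).\tag{15}$$

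For $\mathsf G$, this holds because $e^{-tL}$ is stochastic. Every other block has a field $T(z)-z$ with $T$ a contraction. For flooding, $T$ is constant, and for $\mathsf M$ its factor is $1-\eta$. For $\mathsf H$, its factor is $1/2$ in the norm $\max_i2^{-l_i}|z_i|$, where $l_i<N$ is the length of the longest path ending at $i$ in the acyclic gate graph.

Treat the errors of earlier blocks as disturbances and apply (15) in order. The flow $\varphi_t(z,w)$ of the cascade then satisfies
$$\|\varphi_t(z,w)-z^*(w)\|\le C_1e^{-\eta t/2}\|z-z^*(w)\|,$$
with $C_1$ depending only on $N$ and $\Delta$. Similarly, regard $z^*(w')$ as a constant disturbed solution of the cascade with input $w$. Applying (15) block by block and letting $t\to\infty$ shows that $z^*$ is globally Lipschitz.

Choose $t_1$ with $C_1e^{-\eta t_1/2}\le1/2$, and define
$$r:=\|z-z^*(w)\|,\qquad W(z,w):=\int_0^{t_1}\|\varphi_s(z,w)-z^*(w)\|\,ds .$$
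By Grönwall's inequality, $W$ is globally Lipschitz and lies between two positive multiples of $r$. For constant $w$, its derivative is
$$\|\varphi_{t_1}(z,w)-z^*(w)\|-r\le-r/2 .$$
For varying $w$, we therefore have
$$\frac{d^+W}{dt}\le-\frac r2+\operatorname{Lip}(W)\|\dot w\| .\tag{16}$$

**Step 4: Closing the loop.** Write $w-w^*=\zeta\mathbf 1+u$ with $u\perp\mathbf 1$. Equation (4) becomes
$$\dot w=\varepsilon\big(\xi-(\max w-\max w^*)\mathbf 1-Lu\big),\qquad\xi:=v-\ell-\theta+(\max w)\mathbf 1 .$$
Here $\|\xi\|\le r+\|v-\ell\|$ and $|\max w-\max w^*-\zeta|\le\|u\|_2$. Projecting onto $\mathbf 1$ and $\mathbf 1^\perp$ gives
$$\frac{d^+|\zeta|}{dt}\le\varepsilon\big(-|\zeta|+\|u\|_2+\|\xi\|\big),\qquad\frac{d^+\|u\|_2}{dt}\le\varepsilon\big(-N^{-2}\|u\|_2+N\|\xi\|\big).$$
Thus $V:=|\zeta|+2N^2\|u\|_2$ satisfies
$$\frac{d^+V}{dt}\le\varepsilon\big(-|\zeta|-\|u\|_2+3N^3\|\xi\|\big).$$

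The last term in (16) is at most $C_2\varepsilon(|\zeta|+\|u\|_2+\|\xi\|)$, where $C_2$ depends only on $N$ and $\Delta$. Choose $\varepsilon=1/(28C_2N^3)$. Then
$$\frac{d^+}{dt}(W+2C_2V)\le-\frac r4-C_2\varepsilon\big(|\zeta|+\|u\|_2\big)+\frac14\|v-\ell\| .$$

Since $z^*$ is Lipschitz, both $W+2C_2V$ and $r+|\zeta|+\|u\|_2$ are comparable to the distance of $(z,w)$ from its equilibrium. The function $W+2C_2V$ is globally Lipschitz, so a disturbance $\omega$ adds at most a constant multiple of $\|\omega\|$ to its derivative.

Finally, $v-\ell$ obeys a linear system with the Hurwitz matrix $A$, driven only by the disturbance. The comparison principle, applied to each of the $q$ coordinates, gives the stated bound. ∎
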